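\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+}

\begin{document}
\title{Tight Bounds For Decentralisation Conscious Players With Noisy Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralisation Conscious Players With Noisy Contributions}
\institute{}
\maketitle

\begin{abstract}
We study the normalised total effort game of Azouvi and Hicks~\cite{AH} when contributions are subject to an arbitrarily small multiplicative noise that has a density.
Without a reward, no equilibrium with positive effort remains, whether pure, mixed or correlated.

With a proportional reward $R>0$ and a common valuation $v$, we determine the normalised total effort of the best pure equilibrium for worst-case costs, as log-concave noise vanishes.
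For $n$ players and $R\le v$ it is $\min(n,K)$, where $K$ is the largest integer with $(K-1)^2/K\le v/R$.
This is less than $v/R+2$, whereas $n$ is attainable without noise.
If costs differ by a factor of at most $\kappa$, then for every $R>0$ it is asymptotically a fraction $\min\{1,((1+v/R)/\kappa)^{R/v}\}$ of $n$.

Neither the bound $v/R+2$ nor this fraction can be exceeded in the worst case by players who normalise total effort by another symmetric norm.
\end{abstract}

\section{Introduction}
A decentralised system needs many participants, none of whom should control much of it.
Rewards alone do not achieve this.
When selfish miners share a reward in proportion to their effort, a miner whose costs are half those of everyone else controls at least half of the system, however many others there are~\cite{AW}.

Participants may, however, care about decentralisation themselves.
Azouvi and Hicks~\cite{AH} model this by adding a new case to Varian's model of system reliability~\cite{Varian}.
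Their \emph{decentralisation conscious players} value the normalised total effort (NTE), which is the total effort divided by the largest contribution.
Such players have a continuum of equilibria, including some in which everyone contributes equally whatever their costs.
Equilibria with equal contributions also withstand a player leaving or reducing their effort.

In all of these equilibria, several players are exactly tied for the largest contribution.
Real players cannot arrange an exact tie, because hardware fails and connections drop.
How much decentralisation can they sustain if the effort they deliver differs very slightly from the effort they intend?

\paragraph{Our contributions}
We answer this question with matching bounds, which limit how far the robustness results of Azouvi and Hicks can be extended.

Section~\ref{sec:model} adds a small multiplicative noise with a density to their game.
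In Section~\ref{sec:eq} we derive an identity that holds in every equilibrium.
It implies that nobody contributes without a reward, and that players with a common valuation $v$ spend less than the reward $R$ in expectation, however large $v$ is.
We then give conditions on the costs that govern how many players contribute in a pure equilibrium.

Section~\ref{sec:limits} contains the main results, which we summarise for a common valuation.
For arbitrary costs and $0<R\le v$, the NTE that the best pure equilibrium can guarantee falls from $n$ to $\min(n,K)$, for an explicit integer $K<v/R+2$ (Theorem~\ref{thm:exact}).
There are costs for which even correlated equilibria give the largest player an expected share above $1/(v/R+2)$ (Theorem~\ref{thm:corr}).
For costs within a factor $\kappa$ of each other, any $R>0$ and $n\to\infty$, the guarantee for pure equilibria is a fraction
\[
\min\Big\{1,\Big(\frac{1+v/R}{\kappa}\Big)^{R/v}\Big\}
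\]
of $n$ (Theorem~\ref{thm:power}).
Both exact values are limits as the noise vanishes.
The impossibility results hold for every sufficiently small noise with a density, while the matching equilibria are constructed for log-concave noise.

In Section~\ref{sec:dyn} we show that, with log-concave noise and no reward, players who take turns to best respond drive their contributions to zero.
Section~\ref{sec:disc} discusses our assumptions and related work.

\section{Modelling Normalised Total Effort With Noise}\label{sec:model}
There are $n\ge2$ players.
Player $i$ has a cost $c_i>0$ and a valuation $v_i>0$, and chooses a contribution $x_i\ge0$.
The effort that reaches the system is $Y_i=\xi_ix_i$.

\begin{definition}[Noise]
A noise of size $\rho$, where $1<\rho\le1.1$, is a random vector $\xi\in[1,\rho]^n$ that has a joint density.
We call it log-concave if $(\ln\xi_1,\dots,\ln\xi_n)$ has a log-concave density.
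\end{definition}

Independent uniform variables on $[1,\rho]$ are an example of log-concave noise.
Only the ratios of the $\xi_i$ will matter, so the lower end point $1$ is a normalisation.

We write $S=\sum_iY_i$ for the total effort and $s_i=Y_i/S$ for the share of player $i$.
The NTE is
\[
F=\frac{S}{\max_iY_i}=\frac{1}{\max_is_i}.
\]
When $x\ne0$, it is at most the number of contributing players.
When $x=0$, we set $s_i=0$ and $F=1$.

\begin{definition}[Noisy Game]
Given a reward $R\ge0$ and a reliability function $\Phi:\Rp^n\to\mathbb{R}$, the noisy game has utility functions
\begin{equation}\label{eq:utility}
u_i(x)=\E\big[v_i\Phi(Y)+Rs_i\big]-c_ix_i .
\end{equation}
The noisy normalised total effort game (noisy NTEG) is the case $\Phi=\ln F$.
\end{definition}

Setting every $\xi_i$ to $1$ in the noisy NTEG gives the game of Azouvi and Hicks with their proportional reward.

An \emph{equilibrium} will mean a correlated equilibrium i.e., a random profile $x$ with finite mean, independent of $\xi$, such that no player $i$ gains in expectation by replacing $x_i$ with a measurable function of $x_i$.
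This includes mixed Nash equilibria.
It is \emph{pure} if $x$ is deterministic.

Some of our bounds apply to other measures of decentralisation.
A \emph{norm measure} is a reliability function $\Phi(y)=\ln(\sum_iy_i/N(y))$, with $\Phi(0)=0$, where $N$ is a norm that is invariant under permutations and sign changes of the coordinates.
Such a norm is non-decreasing on $\Rp^n$.
The maximum gives the NTEG, and other examples are the sum of the $j$ largest coordinates and the $\ell_p$ norms.

Throughout, we use the notation
\begin{gather*}
X=\sum_ix_i,\qquad M=\max_ix_i,\qquad b_i=\frac{c_i}{v_i},\qquad r_i=\frac{R}{v_i},\qquad r=\max_ir_i,\\
f_i(s)=s+r_is(1-s).
\end{gather*}
Thus $1/b_i$ is the benefit-cost ratio of player $i$.
When the players have a common valuation $v$, we write $f$ for $f_i$, order the players so that $c_1\le\dots\le c_n$, and let $C_k=c_1+\dots+c_k$.

\paragraph*{The noiseless benchmark}
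Without noise, $F=n$ is attained by a pure equilibrium for all costs, provided that $r\le1$ or $n\ge e^r$.
To see this, let everyone play the same $z$ with $0<z\le\min_i1/(nb_i)$.
Below $z$, the derivative of $u_i/v_i$ is at least $1/(nz)-b_i\ge0$.
Above $z$, player $i$ is the largest, so $u_i/v_i=h_i(s_i)-b_ix_i$ with $h_i(s)=r_is-\ln s$.
This is no improvement, because
\begin{equation}\label{eq:takeover}
h_i(s)\le h_i(s^0)\quad\text{for }0<s^0\le s\le1,\quad\text{if }r_i\le1\text{ or }s^0\le e^{-r_i}.
\end{equation}
In the first case $h_i$ is decreasing, and in the second it is convex with $h_i(s^0)\ge r_i=h_i(1)$.

\section{Equilibria Between Players With Noisy Contributions}\label{sec:eq}
Call $\Phi$ \emph{scale invariant} if $\Phi(\lambda y)=\Phi(y)$ for all $\lambda>0$.
Call it \emph{log-Lipschitz} if, for each fixed set of contributing players, it is a Lipschitz function of the logarithms of their efforts.
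Norm measures are bounded and have both properties, as does the entropy of the shares.
Appendix~\ref{app:identity} proves the following identity.

\begin{theorem}\label{thm:identity}
Let $\Phi$ be bounded, measurable and scale invariant.
Assume that $\Phi$ is log-Lipschitz or that $\ln\xi$ has a continuously differentiable density on $\mathbb{R}^n$.
Then every equilibrium of the noisy game satisfies
\begin{equation}\label{eq:identity}
\sum_ib_i\,\E[x_i]=\sum_ir_i\,\E[s_i(1-s_i)].
\end{equation}
In particular, if $R=0$ then $x=0$ almost surely, and if the players have a common valuation then $\sum_ic_i\E[x_i]\le(1-1/n)R$.
\end{theorem}

The second alternative covers discontinuous measures, such as the number of players needed to control a majority.

Selfish players satisfy $c_ix_i=Rs_i(1-s_i)$ individually~\cite{AW}.
Decentralisation conscious players with a common valuation satisfy the sum of these equations, so whatever one of them spends above this amount is offset by others spending below it.

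The noiseless game escapes this identity because of its ties.
A tied player who reduces their effort leaves the maximum unchanged, so all tied players can be deterred from reducing at once.
With noise there is almost surely a single largest player, whose reduction does lower the maximum.

\subsection{Who contributes when there is a reward}
Equation~\ref{eq:identity} requires the players to spend a substantial part of the reward.
If most contributors have low costs, this takes a large total effort, which drives out players with higher costs.
The next theorem, proved in Appendix~\ref{app:necessary}, makes this precise.

\begin{theorem}\label{thm:necessary}
Consider a pure equilibrium $x\ne0$ of the noisy game with a norm measure, a common valuation and a noise of size $\rho$.
If $k$ is the largest index of a contributing player, then
\begin{equation}\label{eq:necessary}
\frac{C_k}{c_k}\ge\frac{r(k-1)-(\rho^2-1)k}{\rho^2(1+r)}.
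\end{equation}
\end{theorem}

For example, if $R>0$ and each player's cost is twice that of the previous one, then $C_k/c_k<2$.
For small enough noise at most $3+2v/R$ players contribute, whatever $n$ is.

For the converse we allow different valuations.
Given $2\le k\le n$, let $a_i=f_i(1/k)$, let $T$ be the $k$th largest of the numbers $a_i/b_i$, and define
\[
\Lambda_k=\sum_{i=1}^n\max(0,\,a_i-b_iT).
\]
Appendix~\ref{app:sufficient} proves the following.

\begin{theorem}\label{thm:sufficient}
Consider the noisy NTEG with $R>0$ and a log-concave noise of size $\rho$.
Let $2\le k\le n$, and assume that $r\le1$ or $k\ge4e^r$.
If
\begin{equation}\label{eq:sufficient}
\Lambda_k+(1+r)(\rho^5-1)<1,
\end{equation}
then there is a pure equilibrium in which $F\ge k/\rho^4$ for every realisation of the noise.
\end{theorem}

With a common valuation we have
\begin{equation}\label{eq:lambda}
\Lambda_k=\Big(1+r-\frac rk\Big)\Big(1-\frac{C_k}{kc_k}\Big).
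\end{equation}
As $\rho\to1$, Conditions~\ref{eq:necessary} and~\ref{eq:sufficient} therefore become
\[
\frac{C_k}{c_k}\ge\frac{(k-1)R}{v+R}\qquad\text{and}\qquad\frac{C_k}{c_k}>\frac{(k-1)R}{v+R-R/k}.
\]
For large $k$, both say roughly that $c_k$ can be up to $1+v/R$ times the average of the $k$ lowest costs.

\section{Limits On The Decentralisation That Survives Noise}\label{sec:limits}
We now ask how decentralised the best equilibrium is when the costs are the least favourable.

\subsection{Arbitrary costs}
For $R,v>0$, let $F^*$ be the root greater than $1$ of
\[
\frac{(F^*-1)^2}{F^*}=\frac vR,
\]
and let $K=\lfloor F^*\rfloor$.
Since $F^*=v/R+2-1/F^*$, we have $v/R+1<F^*<v/R+2$.

Azouvi and Hicks analyse rewards for two players whose valuations exceed $R$.
In that range of rewards, and for any number of players, the guarantee that survives noise is exactly $\min(n,K)$.
The proof is in Appendix~\ref{app:exact}.

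\begin{theorem}\label{thm:exact}
Consider the noisy NTEG with $0<R\le v$.
\begin{enumerate}
\item For all costs and all valuations $v_i\ge v$, there is $\rho_0>1$ such that every log-concave noise of size $\rho\le\rho_0$ admits a pure equilibrium with $F\ge\min(n,K)/\rho^4$.
\item There are $\Gamma>1$ and $\rho_0>1$, depending only on $R/v$, such that if $v_i=v$ and $c_i=v\Gamma^i$, then for every $n$ and every noise of size at most $\rho_0$, at most $K$ players contribute in any pure equilibrium.
\end{enumerate}
\end{theorem}

For example, players whose valuation is ten times the reward can guarantee an NTE of only $11$, even if there are millions of them.

One could hope to do better by randomising, by using a mediator, or by valuing a different norm measure.
Appendix~\ref{app:corr} shows that, in the worst case, none of these brings the expected largest share below $1/F^*$.

\begin{theorem}\label{thm:corr}
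Let $R,v,\varepsilon>0$ and $\Gamma=2+5nr(1+r)/\varepsilon^2$, where $r=R/v$.
Let $v_i=v$ and $c_i=v\Gamma^i$.
For every norm measure and every noise, every equilibrium of the noisy game satisfies
\[
\E\Big[\frac1F\Big]\ge\frac1{F^*}-\varepsilon .
\]
\end{theorem}

\subsection{Costs within a bounded range}
The costs in these examples grow exponentially.
We next require them to lie within a factor $\kappa$ of each other, and we allow rewards of any size.
For $\theta>0$ and $\kappa\ge1$, define
\[
\varphi(\theta,\kappa)=\min\Big\{1,\Big(\frac{1+\theta}{\kappa}\Big)^{1/\theta}\Big\}.
\]
The following theorem is proved in Appendix~\ref{app:power}.

\begin{theorem}\label{thm:power}
Fix $R>0$, a common valuation $v$, $\kappa\ge1$ and $\varepsilon>0$, and let $\varphi=\varphi(v/R,\kappa)$.
There are $n_0$ and $\rho_0>1$ such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item For all costs with $c_n\le\kappa c_1$ and every log-concave noise of size at most $\rho_0$, the noisy NTEG has a pure equilibrium with $F\ge(\varphi-\varepsilon)n$.
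\item There are costs with $c_n\le\kappa c_1$ such that, for every norm measure and every noise of size at most $\rho_0$, at most $(\varphi+\varepsilon)n$ players contribute in any pure equilibrium.
\end{enumerate}
\end{theorem}

Nearly full decentralisation can thus be guaranteed in large systems exactly when $\kappa\le1+v/R$.
Beyond this threshold the guarantee falls as a power of $\kappa$, with exponent $R/v$.
For $R=v$ it is $2/\kappa$.
For $R=10v$ and $\kappa=2$ it is $0.55^{10}$, or about $0.25\%$ of the players.
In both cases the noiseless benchmark gives $F=n$ for large $n$.

\section{Dynamics Of Players With Noisy Contributions}\label{sec:dyn}
In the NTEG, noise changes each utility by at most $(v_i+R)(\rho-1)$, so the noiseless equilibria remain approximate equilibria.
This does not mean that players stay near them.
Small adjustments accumulate, as we prove in Appendix~\ref{app:dyn}.

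\begin{theorem}\label{thm:dyn}
Consider the noisy NTEG with $R=0$ and a log-concave noise.
If the players best respond one at a time in a fixed cyclic order, then all contributions converge to zero from every initial profile.
\end{theorem}

\section{Discussion}\label{sec:disc}
\subsection{What decentralisation conscious players can achieve}
With selfish players and costs $(1,\kappa,\dots,\kappa)$, where $\kappa>1$, the first player holds a share of at least $1-1/\kappa$~\cite[Corollary~2]{AW}.
The NTE is then bounded independently of $n$.
Theorem~\ref{thm:power} shows that any positive common valuation makes it linear in $n$ in the best equilibrium, even with small log-concave noise.
The benefit identified by Azouvi and Hicks therefore survives in part, and the NTE achieves the best worst-case fraction of any norm measure.

The reward, however, takes on a much larger role than it has without noise.
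It is needed for any effort to be contributed, and raising it lowers the decentralisation that can be guaranteed.

\subsection{Modelling constraints}
\paragraph*{Solution concept}
Our bounds concern exact equilibria.
Players who ignore small gains may remain at a noiseless equilibrium, and Theorem~\ref{thm:dyn} gives no rate of convergence.
We do not know whether mixed or correlated equilibria can exceed the fraction in Theorem~\ref{thm:power}.

\paragraph*{Choice of measure}
Under a norm measure, an additional unit of effort raises $\Phi$ at a rate of at most $1/S$.
Our upper bounds on decentralisation use this fact.
They do not cover threshold measures in which a small player can be pivotal, although Theorem~\ref{thm:identity} does when the noise is smooth.

\subsection{Related Work}
The game and the NTE are due to Azouvi and Hicks~\cite{AH}.
They derive the noiseless equilibria without rewards, treat rewards for two players, and study deterministic changes by a single player.
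They also list imperfect information among the limitations of their model.

The idea of testing a continuum of equilibria by adding noise to actions comes from Carlsson and Ganslandt~\cite{CG}, who show that it selects a unique equilibrium in symmetric minimum effort games.
Their argument relies on supermodularity.
The NTEG lacks this property, since a player matches the others at low effort and free rides on them at high effort.

The proportional reward is a Tullock contest~\cite{Tullock}.
Arnosti and Weinberg~\cite{AW} show that the $k$th cheapest selfish player takes part exactly when $\sum_{i<k}(1-c_i/c_k)<1$.
Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} are counterparts of this criterion, with a threshold of about $kv/(v+R)$ in place of $1$.
Hoffmann and Kolmar~\cite{HK} find that distributional preferences in contests can create multiple equilibria and spending above the prize.
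Theorem~\ref{thm:identity} excludes the latter in our setting when valuations are equal.
Euler's identity for homogeneous functions, on which that theorem rests, is an established tool for computing symmetric equilibria~\cite{MY,FR}.

Other limits on decentralisation come from false identities, as in the work of Kwon et al.~\cite{Kwon} and Li et al.~\cite{Li} on profit-seeking players.
Our bounds hold even though each player has a single identity and values decentralisation.

\section{Conclusion}
The equilibria of decentralisation conscious players depend on exact ties.
We have shown that small noise removes all effort when there is no reward, and we have found the worst-case decentralisation of the best pure equilibrium under vanishing log-concave noise when there is one.
It is $\min(n,K)$ for arbitrary costs and $R\le v$, and asymptotically $\varphi(v/R,\kappa)\,n$ for costs within a factor $\kappa$.
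Rewards whose total depends on the total effort fall outside Equation~\ref{eq:identity}, and are a natural place to look for better guarantees.

\begin{thebibliography}{99}
\bibitem{AW} Arnosti, N., Weinberg, S.M.: Bitcoin: a natural oligopoly. arXiv:1811.08572 (2018)
\bibitem{AH} Azouvi, S., Hicks, A.: Decentralisation conscious players and system reliability. arXiv:2204.11980 (2022)
\bibitem{CG} Carlsson, H., Ganslandt, M.: Noisy equilibrium selection in coordination games. Economics Letters \textbf{60}(1), 23--34 (1998)
\bibitem{FR} Ferrarese, W., Rub\'i-Barcel\'o, A.: Exploiting homogeneity in games with non-homogeneous revenue functions. Theory and Decision (published online 2023)
\bibitem{HK} Hoffmann, M., Kolmar, M.: Distributional preferences in probabilistic and share contests. CESifo Working Paper 4184 (2013)
\bibitem{Kwon} Kwon, Y., Liu, J., Kim, M., Song, D., Kim, Y.: Impossibility of full decentralization in permissionless blockchains. In: Advances in Financial Technologies (2019)
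\bibitem{Li} Li, Y., Wang, Z., Cartlidge, J.: Sybil-proof allocation mechanisms for block-production rights: participation, concentration, and MEV capture. arXiv:2612.21054 (2026)
\bibitem{MY} Malueg, D.A., Yates, A.J.: Equilibria in rent-seeking contests with homogeneous success functions. Economic Theory \textbf{27}, 719--727 (2006)
\bibitem{MS} Monderer, D., Shapley, L.S.: Potential games. Games and Economic Behavior \textbf{14}(1), 124--143 (1996)
\bibitem{Prekopa} Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum \textbf{34}, 335--343 (1973)
\bibitem{Tullock} Tullock, G.: Efficient rent seeking. In: Toward a Theory of the Rent-Seeking Society, pp. 97--112. Texas A\&M University Press (1980)
\bibitem{Varian} Varian, H.: System reliability and free riding. In: Economics of Information Security, pp. 1--15. Springer (2004)
\end{thebibliography}

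\appendix
\section{Proof of Theorem~\ref{thm:identity}}\label{app:identity}
Let $\bar\Phi(x)=\E[\Phi(Y)]$ for a deterministic profile $x$.
Fix the set of contributing players and use the coordinates $\ln x_i$.
In these coordinates, $\bar\Phi$ is the convolution of $\Phi$ with the density of $-\ln\xi$.

Under either assumption, $\bar\Phi$ is continuously differentiable with a bounded gradient.
If $\Phi$ is log-Lipschitz, this gradient is the convolution of the density with the gradient of $\Phi$, which exists almost everywhere and is bounded.
Otherwise, it is the convolution of the bounded function $\Phi$ with the gradient of the density, which is continuous and has compact support.

Let $D_i(x)$ be the derivative of $\bar\Phi$ with respect to $\ln x_i$, and set $D_i(x)=0$ if $x_i=0$.
Differentiating $\bar\Phi(e^tx)=\bar\Phi(x)$ at $t=0$ gives Euler's identity
\[
\sum_iD_i(x)=0 .
\]
The derivative of $s_i$ with respect to $\ln x_i$ is $s_i(1-s_i)$.

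Now take an equilibrium and a Borel set $A\subseteq\Rp$.
Consider the deviation in which player $i$ plays $e^tx_i$ whenever $x_i\in A$.
Its expected gain is maximised at $t=0$.
For $|t|\le1$, the difference quotients are bounded by a constant times $1+x_i$, which is integrable.
We can therefore differentiate under the expectation, and obtain
\begin{equation}\label{eq:local}
\E\Big[\mathbf 1\{x_i\in A\}\big(D_i(x)+r_is_i(1-s_i)-b_ix_i\big)\Big]=0 .
\end{equation}
Taking $A=\Rp$ and summing over $i$ gives Equation~\ref{eq:identity}.
The two consequences follow from $b_i>0$ and $\sum_is_i(1-s_i)\le1-1/n$.
\qed

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}
We first record some facts that hold for all valuations, every norm measure and every $x\ne0$.
Since $X\le S\le\rho X$,
\begin{equation}\label{eq:sandwich}
\frac1{\rho X}\le\frac{\xi_i}S\le\frac\rho X
\qquad\text{and}\qquad
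\frac{x_i}{\rho X}\le s_i\le\frac{\rho x_i}X .
\end{equation}
Let $d_i=S\,\partial_i^+N(Y)/N(Y)\ge0$, where $\partial_i^+$ is the right partial derivative, which exists by convexity.
The positive coordinates of $Y$ have a joint density, so $N$ is almost surely differentiable in these coordinates at $Y$.
Euler's identity for $N$ then gives
\begin{equation}\label{eq:euler}
\sum_is_id_i=1\quad\text{almost surely.}
\end{equation}
By dominated convergence, the right derivative of $u_i/v_i$ with respect to $x_i$ is
\begin{equation}\label{eq:g}
g_i(x)=\E\Big[\frac{\xi_i}S\big(1+r_i(1-s_i)-d_i\big)\Big]-b_i ,
\end{equation}
and it is a two-sided derivative when $x_i>0$.
A pure equilibrium $x\neq 0$ therefore satisfies, for every $i$,
\begin{equation}\label{eq:foc}
g_i(x)\le0,\quad\text{with equality if }x_i>0 .
\end{equation}

Now let $k$ be the last contributing player.
We claim that $\sum_{i\le k}d_i\le k$ almost surely.
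Suppose that $Y_i\le Y_j$ and $t>0$, and let $\mathbf e_i$ denote the $i$th unit vector.
Then $Y+t\mathbf e_i$ is a convex combination of $Y+t\mathbf e_j$ and the vector obtained from the latter by swapping coordinates $i$ and $j$.
Hence $N(Y+t\mathbf e_i)\le N(Y+t\mathbf e_j)$, and so $d_i\le d_j$.
Using Equation~\ref{eq:euler} and $\sum_{i\le k}s_i=1$, we get
\[
0\le\frac12\sum_{i,j\le k}(s_i-s_j)(d_i-d_j)=k-\sum_{i\le k}d_i ,
\]
as claimed.

Summing $g_i\le0$ over $i\le k$ and applying Inequality~\ref{eq:sandwich} gives
\[
X\sum_{i\le k}b_i\ge\frac{k+r(k-1)}\rho-\rho k .
\]
From $g_k=0$ and $d_k\ge0$ we also have
\begin{equation}\label{eq:last}
Xb_k\le\rho(1+r).
\end{equation}
If the right-hand side of Condition~\ref{eq:necessary} is positive, dividing the first inequality by the second proves it.
Otherwise there is nothing to prove.
\qed

\section{Proof of Theorem~\ref{thm:sufficient}}\label{app:sufficient}
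In the noisy NTEG with $x\ne0$, the largest $Y_i$ is almost surely unique.
Let $p_i(x)$ be the probability that it belongs to player $i$.
The $p_i$ are continuous and sum to $1$, and $p_i=0$ whenever $x_i\le M/\rho$.
Equation~\ref{eq:g} becomes
\begin{align}
g_i&=\E\Big[\frac{\xi_i}S\big(1+r_i(1-s_i)\big)\Big]-\frac{p_i}{x_i}-b_i,\label{eq:gnte}\\
x_ig_i&=\E[f_i(s_i)]-p_i-b_ix_i,\label{eq:xg}
\end{align}
where $p_i/x_i$ is read as $0$ if $x_i=0$.
In particular, $g=(g_1,\dots,g_n)$ is continuous on $\Rp^n\setminus\{0\}$.
These facts hold for every noise.
We will also use that $f_i$ is increasing on $[0,1/2]$, and that $f_i(s)/s$ is non-increasing and at most $1+r_i$.

The utilities are not concave, so we first show that the first-order condition identifies the best response.

\begin{lemma}\label{lem:br}
Consider the noisy NTEG with $R\ge0$ and a log-concave noise.
Fix the contributions of the players other than $i$, with sum $X'>0$ and maximum $M'$.
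Assume that $r_i\le1$ or $X'\ge2e^{r_i}M'$.
Then exactly one $x_i\in[0,\rho M']$ satisfies Condition~\ref{eq:foc} for player $i$, and it is that player's unique best response.
\end{lemma}

\begin{proof}
Write $z$ for $x_i$, and let $q(z)=p_i/z$.
We have $q(z)=0$ for $z\le M'/\rho$ and $q(z)=1/z$ for $z\ge\rho M'$.
Hence $q$ attains its maximum at some $z^*\in[M'/\rho,\rho M']$.

Pr\'ekopa's theorem~\cite{Prekopa} states that if a function of $(t,\zeta)$ is log-concave, then its integral over $\zeta$ is log-concave in $t$.
Apply it to the density of $\zeta=\ln\xi$ multiplied by the indicator of the convex set
\[
\{(t,\zeta):\ t+\zeta_i\ge\ln x_j+\zeta_j\text{ for all }j\ne i\text{ with }x_j>0\}.
\]
This shows that $p_i$, and therefore $q$, is log-concave in $t=\ln z$.
Thus $q$ is non-decreasing up to $z^*$ and non-increasing afterwards.
The expectation in Equation~\ref{eq:gnte} is strictly decreasing in $z$, so $g_i$ is strictly decreasing on $[0,z^*]$.

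For $z\in[z^*,\rho M']$ we have
\[
p_i=zq(z)\ge\frac z{\rho M'}\ge\rho^{-2}>0.82,
\qquad Y_i\le\rho^2M'\le1.21M'.
\]
If $r_i\le1$, then $s_i\le1.21/2.21<0.55$ and $f_i(s_i)\le2s_i-s_i^2<0.8$.
If $X'\ge2e^{r_i}M'$, then $s_i\le0.61e^{-r_i}$ and $f_i(s_i)\le(1+r_i)s_i\le0.61$.
In both cases Equation~\ref{eq:xg} gives $g_i<0$ on $[z^*,\rho M']$.
Exactly one point of $[0,\rho M']$ therefore satisfies Condition~\ref{eq:foc}, and it is the unique maximiser of $u_i$ on that interval.

For $z\ge\rho M'$, player $i$ is always the largest, so $u_i/v_i=\E[h_i(s_i)]-b_iz$.
For each realisation of the noise, $s_i$ increases from its value $s^0$ at $z=\rho M'$.
We have just seen that $r_i\le1$ or $s^0\le e^{-r_i}$.
By Inequality~\ref{eq:takeover}, every $z>\rho M'$ is strictly worse than $\rho M'$.
\qed
\end{proof}

To prove the theorem, we cap all contributions at $T$, solve the first-order conditions under this cap, and show that the cap is not reached.

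\paragraph*{Step 1: capped solutions are decentralised.}
Let $x\in[0,T]^n\setminus\{0\}$ satisfy $g_i(x)\le0$ whenever $x_i<T$.
We claim that
\begin{equation}\label{eq:spread}
X\ge kM/\rho^3,\qquad\text{and hence}\qquad s_i\le\rho^4/k\ \text{ for all }i .
\end{equation}
Suppose that $X<kM/\rho^3$.
At least $k$ players have $a_i/b_i\ge T$, so one of them has $x_i\le X/k<M/\rho^3$.
This player has $p_i=0$, $x_i<T$ and $s_i\le\rho/k$.
As $k\ge2$ and $\rho\le1.1$,
\[
1-s_i\ge1-\rho/k\ge(2-\rho)(1-1/k)\ge\rho^{-2}(1-1/k).
\]
Equation~\ref{eq:gnte} and Inequality~\ref{eq:sandwich} now give
\[
0\ge g_i\ge\frac{1+r_i(1-1/k)}{\rho^3X}-b_i=\frac{ka_i}{\rho^3X}-b_i .
\]
Thus $X\ge kT/\rho^3\ge kM/\rho^3$, which is a contradiction.

\paragraph*{Step 2: a non-zero capped solution exists.}
For $0<\delta<T$, let $B_\delta=[\delta,T]\times[0,T]^{n-1}$.
By Brouwer's theorem, the map that sends $x\in B_\delta$ to the projection of $x+g(x)$ on $B_\delta$ has a fixed point.
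This point satisfies the hypothesis of Step~1.

If $M<T$ at this point, then $g_i\le0$ for all $i$.
Summing Equation~\ref{eq:xg} over $i$, and using $s_i\le\rho^4/2<3/4$, we get
\[
M\sum_ib_i\ge\sum_ib_ix_i\ge\sum_ir_i\E[s_i(1-s_i)]\ge\tfrac14\min_ir_i .
\]
Whether or not $M<T$, it is therefore bounded below by a positive number that does not depend on $\delta$.

Let $x\ne0$ be a limit point of these fixed points as $\delta\to0$.
By continuity, $g_i(x)\le0$ whenever $x_i<T$, and $g_i(x)\ge0$ whenever $x_i>0$.
In particular, $x$ satisfies Inequality~\ref{eq:spread}.

\paragraph*{Step 3: the cap is not reached.}
Since $x_ig_i\ge0$ for all $i$, Equation~\ref{eq:xg} gives
\begin{equation}\label{eq:atleastone}
\sum_i\big(\E[f_i(s_i)]-b_ix_i\big)\ge\sum_ip_i=1 .
\end{equation}
Suppose that $M=T$, and let $t=T/(\rho^3X)$.
Then $t\le1/k$ and $s_i\le\rho^4t$ for all $i$.

A player with $x_i\le T/\rho$ has $p_i=0$ and $g_i\le0$, so their term in Inequality~\ref{eq:atleastone} is at most $0$.
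There are at most $\rho X/T\le1/t$ other players.
For each of them, $f_i(s_i)\le\rho^4f_i(s_i/\rho^4)\le\rho^4f_i(t)$, so their term is at most
\[
\frac{\rho^5f_i(t)-b_iT}\rho\le\max(0,a_i-b_iT)+(\rho^5-1)(1+r)t .
\]
The sum is then at most $\Lambda_k+(\rho^5-1)(1+r)<1$, which is a contradiction.
Hence $M<T$, and $x$ satisfies Condition~\ref{eq:foc} for every player.

\paragraph*{Step 4: the solution is an equilibrium.}
Fix a player $i$, and use the notation of Lemma~\ref{lem:br}.
We have $X'\ge X-M\ge(k/\rho^3-1)M>0$.
If $k\ge4e^r$, then $\rho^3<4/3$ gives $X'\ge(3e^r-1)M\ge2e^{r_i}M'$.
The lemma therefore applies under either assumption of the theorem.

It remains to check that $x_i\le\rho M'$.
We have $f_i(s_i)\le2s_i-s_i^2\le1$ if $r\le1$, and $f_i(s_i)\le(1+r)\rho^4/k\le1$ if $k\ge4e^r$.
If $x_i>\rho M'$, then $p_i=1$ and Equation~\ref{eq:xg} gives $g_i<0$, contrary to Condition~\ref{eq:foc}.

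Every player is thus best responding, and $F\ge k/\rho^4$ by Inequality~\ref{eq:spread}.
\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
For $k\ge1$, define
\[
\psi(k)=\Big(1-\frac1k\Big)+\frac Rv\Big(1-\frac1k\Big)^2 .
\]
This function is increasing, and $\psi(k)\le1$ exactly when $(k-1)^2/k\le v/R$ i.e., when $k\le F^*$.
Since $R\le v$, we have $K\ge2$.

\paragraph*{Part 1.}
Let $k=\min(n,K)$.
As $r_i\le R/v$, we have $(k-1)a_i\le\psi(k)\le1$ for all $i$.
The sum that defines $\Lambda_k$ has at most $k-1$ non-zero terms, each strictly less than $1/(k-1)$.
Hence $\Lambda_k<1$, and Theorem~\ref{thm:sufficient} applies for $\rho$ close enough to $1$.

\paragraph*{Part 2.}
Since $\psi(K+1)>1$, we can choose $\Gamma\ge3$ and $\rho_0\in(1,1.1]$ with
\[
\rho_0^2(1+2\rho_0/\Gamma)<\psi(K+1).
\]
Take a pure equilibrium $x\ne0$, and let $k$ be its last contributing player.
By Inequality~\ref{eq:last} and $r\le1$, every $i<k$ has $b_iX\le2\rho/\Gamma<1/\rho$.

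If such a player had $p_i=0$, Equation~\ref{eq:gnte} would give $Xg_i\ge1/\rho-b_iX>0$, which is impossible.
Hence $x_i>M/\rho$ for all $i<k$.
As $X\le kM$, it follows that $s_i\ge1/(\rho^2k)$.
The function $f$ is increasing on $[0,1]$ because $r\le1$, so $f(s_i)\ge f(1/k)/\rho^2$.

Summing $x_ig_i=0$ over $i<k$ gives
\[
\frac{\psi(k)}{\rho^2}=\frac{(k-1)f(1/k)}{\rho^2}\le\sum_{i<k}\E[f(s_i)]=\sum_{i<k}(p_i+b_ix_i)\le1+\frac{2\rho}\Gamma .
\]
Thus $\psi(k)<\psi(K+1)$, and $k\le K$.
\qed

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}
Let $m=1/F$, which is the largest share when $x\ne0$, and let $\mu=\E[m]$.
Here $b_i=\Gamma^i$.
Set $\tau=\varepsilon/(2n)$, and call player $i$ \emph{light} if $b_ix_i\le\tau$.
This event depends only on $x_i$, so Equation~\ref{eq:local} applies to it.

For a norm measure we have $D_i(x)=\E[s_i-s_id_i\mid x]$, with $d_i$ as in Appendix~\ref{app:necessary} and $d_i=0$ if $x=0$.
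Summing Equation~\ref{eq:local} over the players and using Equation~\ref{eq:euler} gives
\begin{equation}\label{eq:light}
\E\Big[\sum_{i\text{ light}}f(s_i)\Big]=\E\Big[\sum_{i\text{ light}}(s_id_i+b_ix_i)\Big]\le1+n\tau=1+\frac\varepsilon2 .
\end{equation}

We next bound the share of the players who are not light.
Each of them has $b_iX>\tau$.
At most one index satisfies $\tau<b_iX\le\Gamma\tau$, and its share is at most $m$.
Let $W$ be the total share of the players with $b_iX>\Gamma\tau$.
Each of these has $s_i\le\rho x_i/X\le\rho b_ix_i/(\Gamma\tau)$.
Theorem~\ref{thm:identity} gives $\sum_ib_i\E[x_i]\le r$, so
\[
(1+r)\E[W]\le\frac{\rho r(1+r)}{\Gamma\tau}\le\frac\varepsilon2 .
\]

The light players hold a total share of at least $1-m-W$, and each has $f(s_i)\ge s_i(1+r(1-m))$.
Therefore
\[
\sum_{i\text{ light}}f(s_i)\ge(1-m)+r(1-m)^2-(1+r)W .
\]
This also holds when $x=0$, as both sides are then zero.
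Taking expectations, and applying Jensen's inequality and Inequality~\ref{eq:light}, we obtain
\[
r(1-\mu)^2-\mu\le\varepsilon .
\]
As a function of $\mu\in[0,1]$, the left-hand side vanishes at $1/F^*$ and has slope at most $-1$.
Hence $\mu\ge1/F^*-\varepsilon$.
\qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
Let $\theta=v/R=1/r$, and note that $\varphi(\cdot,\kappa)$ is positive and continuous.

\paragraph*{Part 1.}
Choose $\eta\in(0,\theta)$ with $\varphi(\eta,\kappa)>\varphi-\varepsilon/2$.
Let $k$ be the largest index such that
\[
kc_k\le(1+\eta)C_k .
\]
It exists because the inequality holds for $k=1$.
We claim that $k\ge\varphi(\eta,\kappa)n$.

This is clear if $k=n$.
Otherwise, every $j>k$ has $c_j>(1+\eta)C_j/j$, and Bernoulli's inequality gives
\[
C_{j-1}<\Big(1-\frac{1+\eta}j\Big)C_j\le\Big(\frac{j-1}j\Big)^{1+\eta}C_j .
\]
Chaining these inequalities for $j=k+1,\dots,n$, and using $C_n<nc_n/(1+\eta)$, we get
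\[
kc_1\le C_k<\Big(\frac kn\Big)^{1+\eta}\frac{n\kappa c_1}{1+\eta}.
\]
Hence $(k/n)^\eta>(1+\eta)/\kappa$, which proves the claim.

By Equation~\ref{eq:lambda} and $r\eta<1$,
\[
\Lambda_k\le\frac{(1+r)\eta}{1+\eta}<1 .
\]
This bound depends neither on $n$ nor on the costs.
Choose $\rho_0$ so that Condition~\ref{eq:sufficient} follows from it and $\rho_0^{-4}\ge1-\varepsilon/2$.
Choose $n_0\ge4e^r/\varphi(\eta,\kappa)$.
Theorem~\ref{thm:sufficient} then gives a pure equilibrium with $F\ge k/\rho^4\ge(\varphi-\varepsilon)n$.

\paragraph*{Part 2.}
If $\kappa\le1+\theta$, then $\varphi=1$ and there is nothing to prove.
Otherwise, choose $\eta>\theta$ with $1+\eta<\kappa$ and $\varphi(\eta,\kappa)<\varphi+\varepsilon/2$.
Let $\ell=\lceil\varphi(\eta,\kappa)n\rceil$, and define the costs through their partial sums
\[
C_i=\begin{cases}i&\text{if }i\le\ell,\\ \ell\,(i/\ell)^{1+\eta}&\text{if }i>\ell.\end{cases}
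\]
Then $c_i=1$ for $i\le\ell$.
For $i>\ell$, the mean value theorem gives
\[
(1+\eta)\Big(\frac{i-1}\ell\Big)^\eta\le c_i\le(1+\eta)\Big(\frac i\ell\Big)^\eta\le\kappa .
\]
The costs are therefore non-decreasing and lie in $[1,\kappa]$.

Suppose that a pure equilibrium has a last contributing player $k>\ell$.
Theorem~\ref{thm:necessary} and the lower bound on $c_k$ give
\[
\frac{r(1-1/\ell)-(\rho^2-1)}{\rho^2(1+r)}\le\frac{C_k}{kc_k}\le\frac{(1+1/\ell)^\eta}{1+\eta}.
\]
As $n\to\infty$ and $\rho\to1$, the left-hand side tends to $r/(1+r)=1/(1+\theta)$, while the right-hand side tends to the smaller number $1/(1+\eta)$.
This is a contradiction once $n_0$ is large enough and $\rho_0$ is close enough to $1$.
At most $\ell$ players then contribute, and $\ell\le(\varphi+\varepsilon)n$ for $n\ge2/\varepsilon$.
\qed

\section{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}
Let $\Pi(x)=\E[\ln F]-\sum_ib_ix_i$, which is continuous away from $0$.
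Since $R=0$, the difference $u_i/v_i-\Pi$ does not depend on $x_i$, so $\Pi$ is a weighted potential in the sense of Monderer and Shapley~\cite{MS}.

Best responses exist and are unique.
This follows from Lemma~\ref{lem:br} if some other player contributes, and otherwise the best response is $0$.
A best response is at least as good as contributing nothing, so it satisfies $b_ix_i\le\ln n$.
The sequence of profiles $x^t$ is therefore bounded, and $\Pi(x^t)$ is non-decreasing with a finite limit $\Pi^*$.

Suppose that a subsequence $x^{t_j}$ converges to some $y\ne0$, so that $\Pi(y)=\Pi^*$.
We may assume that the same player $i$ is about to move at every time $t_j$.
Writing $x_{-i}$ for the contributions of the other players, we have for all $z\ge0$
\begin{equation}\label{eq:pot}
\Pi(z,x^{t_j}_{-i})\le\Pi(x^{t_j+1})\le\Pi^* .
\end{equation}
If $y_{-i}=0$, then $\Pi^*=-b_iy_i<0$, whereas taking $z=0$ and using $\ln F\ge0$ gives $\Pi^*\ge0$ in the limit.
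Hence $y_{-i}\ne0$.

Passing to the limit in Inequality~\ref{eq:pot} shows that $y_i$ is the best response to $y_{-i}$.
Every limit point $y'$ of $x^{t_j+1}$ has $y'_{-i}=y_{-i}$ and $\Pi(y')=\Pi^*$, so $y'=y$ by uniqueness.
Thus $x^{t_j+1}\to y$, and the argument can be repeated for the next player.
After $n$ repetitions, we find that $y$ is a non-zero pure equilibrium.
This contradicts Theorem~\ref{thm:identity}, so $x^t\to0$.
\qed

\end{document}
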